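\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\counterwithin{table}{section}

\title{Sharp complexity of the proximal gradient method with adaptive backtracking
for weakly smooth quasiconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For objectives with $\nu$-H\"older gradients, the multiobjective proximal gradient method of
Miyazaki, Ito and Yagishita reaches stationarity tolerance $\varepsilon$ in
$O(\varepsilon^{-\frac{1+\nu}{2\nu}})$ iterations, and in $O(\varepsilon^{-\frac1{2\nu}})$
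iterations if the objectives are convex. We ask how much of this gain survives when only the
sublevel sets are convex. For any fixed number of quasiconvex objectives on a closed convex
feasible set, we show that the worst-case exponent is $\frac{1+\nu}{\nu(2+\nu)}$, the harmonic
mean of the two known ones. The upper bound does not depend on the dimension. The lower bound
matches it up to logarithmic factors for every $\nu\in(0,1]$ and for the actual backtracking
rule. It rests on an interpolation scheme for smooth quasiconvex functions. As a special case,
gradient descent on smooth quasiconvex functions, started at bounded distance from a minimizer,
needs $\widetilde\Theta(\eta^{-4/3})$ steps in the worst case to reach gradient norm $\eta$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Multiobjective optimization looks for points at which no objective can be improved except at the
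cost of another. We study the problem
\begin{equation}\label{prob}
\begin{array}{ll}
\text{minimize} & F(x)=(F_1(x),\ldots,F_m(x))^\top,\qquad F_i=f_i+g_i,\\
\text{subject to} & x\in\RR^n,
\end{array}
\end{equation}
where $g_i$ is closed, proper and convex, and $\nabla f_i$ is H\"older continuous with exponent
$\nu_i\in(0,1]$. We write $\nu=\min_i\nu_i$.

Miyazaki, Ito and Yagishita \cite{MIY} gave a proximal gradient method (PGM) for \eqref{prob}
that needs no smoothness constants. They proved two complexity bounds for one and the same
computable stopping test, with exponent $\frac{1+\nu}{2\nu}$ in general and $\frac1{2\nu}$ for
convex $f_i$. Pareto optimality, however, is an ordinal notion. It is unchanged when each
objective is composed with a strictly increasing function, an operation that destroys convexity
but preserves quasiconvexity. This suggests a question: \emph{which exponent governs the method
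when the objectives are only quasiconvex?} The answer is neither of the two.

\paragraph{Related works}
The multiobjective PGM is due to Tanabe et al.\ \cite{TFY19}, who also analyzed its rates for
Lipschitz gradients \cite{TFY23}. Non-convex bounds for H\"older gradients appear in
\cite{PG,AAS}, and the convex improvement for the stationarity measure is from \cite{MIY}.

Under quasiconvexity, convergence of the iterates is known for steepest descent \cite{KM} and for
its multiobjective versions \cite{BLM,FLP}. These results are asymptotic. Gradient curves of
quasiconvex functions also have finite length, but the general bound is exponential in the
dimension \cite{MP,GBR}. Dimension-free rates in function value are known for the
\emph{normalized} gradient method with one objective \cite{Nes84,HLS}, and for quasar-convex
functions, which form a different class \cite{HSS}. We know of no dimension-free stationarity
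bound for the ordinary gradient method on quasiconvex functions that improves on the non-convex
one, even for $m=1$ and $\nu=1$. Nor do we know of a lower bound that separates this case from
the convex one.

\paragraph{Contribution of this research}
We analyze the method of \cite{MIY} unchanged, with every $g_i$ the indicator function of a common
closed convex set. Table~\ref{table} collects the results.
\begin{itemize}
\item For quasiconvex $f_i$, the stopping test is met within
$O(m\,\varepsilon^{-\frac{1+\nu}{\nu(2+\nu)}})$ iterations (Theorem~\ref{thm:upper}). The exponent
is the \emph{harmonic} mean of $\frac1{2\nu}$ and $\frac{1+\nu}{2\nu}$. Only the non-convex
objectives count towards the factor $m$. We also give a bound free of $m$, whose exponent is the
arithmetic mean.
\item The harmonic mean is optimal for this method, for every $\nu$, every $m$ and every initial
step parameter (Theorem~\ref{thm:lower}). The main difficulty is that the usual ways of smoothing
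a hard instance, such as convolution and Moreau envelopes, do not preserve quasiconvexity.
Lemma~\ref{lem:env} provides a construction that does, with a H\"older constant independent of
the dimension.
\end{itemize}

Section~\ref{sec:pre} states the assumptions and recalls the method. Section~\ref{sec:main}
proves the two theorems and compares them with earlier bounds. Section~\ref{sec:conc} lists what
remains open.

\section{Preliminaries}\label{sec:pre}
We write $[a:b]$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the Euclidean norm.
Inequalities between vectors are componentwise. A function is \emph{quasiconvex} if its sublevel
sets are convex. A differentiable quasiconvex function $f$ satisfies
\begin{equation}\label{eq:qc}
f(z)\le f(x)\ \Longrightarrow\ \nabla f(x)^\top(z-x)\le0 .
\end{equation}

\begin{assumption}\label{asm}
Let $x^0$ be the initial point.
\begin{enumerate}[(i)]
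\item Every $g_i$ is the indicator function of the same closed convex set $X\ni x^0$.
\item Every $f_i$ is quasiconvex on $\RR^n$, and
$\|\nabla f_i(x)-\nabla f_i(y)\|\le M_i\|x-y\|^{\nu_i}$ for all $x,y\in\RR^n$.
\item There is $r>0$ such that, for each $x$ with $F(x)\le F(x^0)$, some $z$ satisfies
$F(z)\le F(x)$ and $\|z-x^0\|\le r$.
\end{enumerate}
\end{assumption}

Condition (i) is the setting of \cite{PG,BLM}. We impose it because adding a general convex
function to $f_i$ can destroy quasiconvexity. Condition (iii) follows, for any $r>\sqrt R$, from
the hypothesis with constant $R$ that is used for the convex case in \cite[Assumption 3.1]{MIY}.

\paragraph{Merit functions}
For $x\in X$ and $\ell>0$, the merit functions of \cite{TFY24} take the form
\begin{equation}\label{eq:w}
w_\ell(x)=-\min_{d\in X-x}\Big\{\max_{i\in[1:m]}\nabla f_i(x)^\top d+\frac\ell2\|d\|^2\Big\},
\qquad u_0(x)=\sup_{y\in X}\min_{i\in[1:m]}\big(f_i(x)-f_i(y)\big).
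\end{equation}
Let $d_\ell(x)$ be the minimizer in \eqref{eq:w}. The point $x$ is Pareto stationary exactly when
$w_\ell(x)=0$. By Assumption~\ref{asm}(iii), the supremum defining $u_0(x^0)$ may be restricted to
a ball, so it is finite. We put
\[
D:=2\sqrt{r^2+4u_0(x^0)} .
\]

\paragraph{The proximal gradient method with backtracking}
Algorithm~\ref{alg} restates the method of \cite{MIY}. Its stopping test is
$\ell_kw_{\ell_k}(x^k)\le\varepsilon$.

\begin{algorithm}[ht]
\caption{PGM with adaptive backtracking \cite{MIY}}\label{alg}
\textbf{Input:} $x^0\in X$, $\varepsilon>0$, $\ell_{-1}\ge2$.
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\ldots$}
\STATE Let $\ell_k$ be the first of the numbers $\ell=2^j\max\{1,\ell_{k-1}/2\}$, $j=0,1,\ldots$,
for which
\begin{equation}\label{eq:P}\tag{P}
F_i(x^k+d_\ell(x^k))-F_i(x^k)\le-w_\ell(x^k)+\frac{\varepsilon}{2\ell}\qquad(i\in[1:m]).
\end{equation}
\STATE Set $x^{k+1}=x^k+d_{\ell_k}(x^k)$.
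\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[{\cite[Lemma 3.1]{MIY}}]\label{lem:ell}
The linesearch terminates, and $1\le\ell_k\le\bar\ell:=\max\{\ell_{-1},2N\}$ for all $k$, where
(with $0^0=1$)
\[
N=\max_{i\in[1:m]}\Big(\frac{1-\nu_i}{1+\nu_i}\cdot\frac1\varepsilon\Big)^{\frac{1-\nu_i}{2\nu_i}}
M_i^{1/\nu_i}=O\big(\varepsilon^{-\frac{1-\nu}{2\nu}}\big).
\]
\end{lemma}

\section{Complexity analysis in quasiconvex case}\label{sec:main}

\subsection{Upper bounds}
The first lemma replaces the gradient inequality for convex functions. It is the supporting
hyperplane argument of Nesterov \cite{Nes84}, \cite[Section 3.2.2]{Nes04}, applied at a point
that need not be a minimizer.

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{asm}(ii), let $f_i(z)\le f_i(x)$ and $\nabla f_i(x)\neq0$. Put
$e=\nabla f_i(x)/\|\nabla f_i(x)\|$ and $\sigma=e^\top(x-z)$. Then $0\le\sigma\le\|x-z\|$ and
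\[
f_i(x)-f_i(z)\le\|\nabla f_i(z)\|\,\sigma+M_i\sigma^{1+\nu_i}.
\]
\end{lemma}
\begin{proof}
We have $\sigma\ge0$ by \eqref{eq:qc}. For $t>\sigma$ we have $e^\top(z+te-x)>0$, so \eqref{eq:qc}
and the H\"older condition give
$f_i(x)<f_i(z+te)\le f_i(z)+\|\nabla f_i(z)\|t+M_it^{1+\nu_i}$. Let $t\downarrow\sigma$.
\end{proof}

Next we record what is known about the iterates before the stopping test is met.

\begin{lemma}\label{lem:run}
Let Assumption~\ref{asm} hold, and suppose that $\ell_kw_{\ell_k}(x^k)>\varepsilon$ for all
$k\in[0:K-1]$. Put $h_k=1/\ell_k$.
\begin{enumerate}[(i)]
\item For all $i$ and $k<K$, we have $f_i(x^k)-f_i(x^{k+1})\ge\varepsilon h_k/2$ and
$\|\nabla f_i(x^k)\|>\sqrt\varepsilon$.
\item For all $j,k\in[0:K]$, we have $\|x^j-x^k\|\le D$.
\item There are probability vectors $\lambda^k\in\RR^m$ such that, for every $j\in[1:K]$,
\begin{equation}\label{eq:budget}
\sum_{k<j}\sum_{i=1}^m h_k\lambda_i^k\,\nabla f_i(x^k)^\top(x^k-x^j)\le D^2,
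\end{equation}
and every term of this sum is nonnegative.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w_k=w_{\ell_k}(x^k)>\varepsilon h_k$. Condition \eqref{eq:P} gives
$f_i(x^k)-f_i(x^{k+1})\ge w_k/2$, and \eqref{eq:w} gives $w_k\le h_k\|\nabla f_i(x^k)\|^2/2$. This
proves (i). It also shows that $\sum_{k<K}h_kw_k\le\sum_{k<K}w_k\le2u_0(x^0)$.

By the minimax theorem there is a probability vector $\lambda^k$ such that $x^{k+1}-x^k$ minimizes
$\sum_i\lambda_i^k\nabla f_i(x^k)^\top d+\frac{\ell_k}2\|d\|^2$ over $X-x^k$, with value $-w_k$.
Strong convexity then yields, for every $z\in X$,
\begin{equation}\label{eq:three}
h_k\sum_i\lambda_i^k\nabla f_i(x^k)^\top(x^k-z)\le
h_kw_k+\tfrac12\|x^k-z\|^2-\tfrac12\|x^{k+1}-z\|^2 .
\end{equation}
Take the point $z$ that Assumption~\ref{asm}(iii) provides for $x=x^K$. The left side of
\eqref{eq:three} is nonnegative by (i) and \eqref{eq:qc}. Summing gives
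$\|x^k-z\|^2\le r^2+4u_0(x^0)$ for all $k\le K$, which proves (ii). Now take $z=x^j$ and sum over
$k<j$. The terms are nonnegative for the same reason, and the total is at most
$2u_0(x^0)+D^2/2\le D^2$.
\end{proof}

The term $\|\nabla f_i(z)\|\sigma$ in Lemma~\ref{lem:margin} does not vanish at Pareto optimal
points, so a single comparison point does not give the sharp exponent. We use two comparison
points for each non-convex objective.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold, and let $Q$ be the set of indices $i$ for which $f_i$ is not
convex. Put $\kappa=1+\varepsilon^{-1/2}\max_iM_iD^{\nu_i}$ and
\[
B_i=\max\Big\{4D\kappa^{1/4}\varepsilon^{-1/2},\
(2D^2)^{\frac{1+\nu_i}{2+\nu_i}}(8M_i)^{\frac1{2+\nu_i}}\,
\varepsilon^{-\frac{3+\nu_i}{2(2+\nu_i)}}\Big\}.
\]
Algorithm~\ref{alg} satisfies $\min_{k\in[0:K-1]}\ell_kw_{\ell_k}(x^k)\le\varepsilon$ whenever
\[
K>\bar\ell\,\min\Big\{2D\varepsilon^{-1/2}+2\sum_{i\in Q}(1+B_i),\ D\sqrt{8\kappa/\varepsilon}\Big\}.
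\]
In particular, the iteration complexity is
\[
O\Big(\min\Big\{\varepsilon^{-\frac1{2\nu}}+|Q|\,\varepsilon^{-\frac{1+\nu}{\nu(2+\nu)}},\
\varepsilon^{-\frac{2+\nu}{4\nu}}\Big\}\Big),
\]
with a constant that involves neither $n$ nor $m$.
\end{theorem}
\begin{proof}
Suppose that the test fails for all $k<K$. Since $K\le\bar\ell\,T$ with $T=\sum_{k<K}h_k$, it
suffices to bound $T$ by each entry of the minimum. Write
\[
\gamma_{ik}=\|\nabla f_i(x^k)\|,\qquad a_{ikj}=\nabla f_i(x^k)^\top(x^k-x^j),\qquad
\Gamma=\max_iM_iD^{\nu_i}.
\]
By Lemma~\ref{lem:run}, for $k<K$ and $j\le K$,
\begin{equation}\label{eq:ratio}
\gamma_{ij}\le\gamma_{ik}+\Gamma\le\kappa\gamma_{ik}.
\end{equation}
Lemma~\ref{lem:margin} with $x=x^k$ and $z=x^j$ gives, for $k<j$,
\begin{equation}\label{eq:drop}
\frac\varepsilon2\sum_{t=k}^{j-1}h_t\le f_i(x^k)-f_i(x^j)\le\gamma_{ij}\sigma+M_i\sigma^{1+\nu_i},
\qquad\sigma=\frac{a_{ikj}}{\gamma_{ik}}\le D .
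\end{equation}

\emph{The bound free of $m$.} For $j=K$, the right side of \eqref{eq:drop} is at most
$(\gamma_{ik}+2\Gamma)\sigma\le2\kappa a_{ikK}$. Hence \eqref{eq:budget} gives
$D^2\ge\frac{\varepsilon}{4\kappa}\sum_kh_k\sum_{t\ge k}h_t\ge\frac{\varepsilon T^2}{8\kappa}$.

\emph{The convex objectives.} Put $\mu_k=h_k\sum_{i\notin Q}\lambda_i^k$. For $i\notin Q$ we have
$a_{ikK}\ge f_i(x^k)-f_i(x^K)\ge\frac\varepsilon2\sum_{t\ge k}\mu_t$. Hence \eqref{eq:budget} gives
$D^2\ge\frac\varepsilon4(\sum_k\mu_k)^2$, that is, $\sum_k\mu_k\le2D\varepsilon^{-1/2}$.

\emph{The non-convex objectives.} Fix $i\in Q$, and now put $\mu_k=h_k\lambda_i^k\le1$. By
\eqref{eq:ratio}, we can split $[0:K-1]$ into at most two classes, within each of which the
numbers $\gamma_{ik}$ differ by a factor of at most $\sqrt\kappa$. Let $j$ be the last index of a
class, let $I$ be the rest of the class, and let $S=\sum_{k\in I}\mu_k$. We claim that $S\le B_i$.

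Assume $S>0$. The indices $k\in I$ with $\sum_{t\in I,\,t\ge k}\mu_t\ge S/2$ have total weight at
least $S/2$. For each of them, one of the two terms on the right of \eqref{eq:drop} is at least
$\varepsilon S/8$. Since $\gamma_{ik}\ge\gamma_{ij}/\sqrt\kappa$ and
$\gamma_{ik}>\sqrt\varepsilon$, this bounds $a_{ikj}$ from below, and \eqref{eq:budget} gives
\[
D^2\ge\frac S2\min\Big\{\frac{\varepsilon S}{8\sqrt\kappa},\
\sqrt\varepsilon\Big(\frac{\varepsilon S}{8M_i}\Big)^{\frac1{1+\nu_i}}\Big\}.
\]
Solving for $S$ proves the claim. Thus $\sum_kh_k\lambda_i^k\le2(1+B_i)$. Adding the
contributions of all objectives bounds $T$ by the first entry.

Finally, $\kappa=O(\varepsilon^{-1/2})$, so the first entry of $B_i$ is $O(\varepsilon^{-5/8})$.
The exponent $\frac{3+\nu_i}{2(2+\nu_i)}$ is decreasing in $\nu_i$ and is at least $2/3>5/8$. The
stated orders now follow from Lemma~\ref{lem:ell} and the identities
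\[
\frac{1-\nu}{2\nu}+\frac12=\frac1{2\nu},\qquad
\frac{1-\nu}{2\nu}+\frac{3+\nu}{2(2+\nu)}=\frac{1+\nu}{\nu(2+\nu)},\qquad
\frac{1-\nu}{2\nu}+\frac34=\frac{2+\nu}{4\nu}.\qedhere
\]
\end{proof}

\subsection{A family of weakly smooth quasiconvex functions}
From now on $\nu\in(0,1]$ is fixed, and $C$ denotes positive constants that depend only on $\nu$.
Our plan is to prescribe a trajectory and then interpolate it, as is done in the convex case in
\cite{THG,Drori} and in the non-convex case in \cite{DS}. We obtain quasiconvexity by taking a
maximum of quasiconvex functions, and smoothness by making the maximizer stable.

The building block is a function on $\RR^2$:
\[
\rho(\xi)=\frac{\nu^2}{10}\log(1+e^{-\xi/\nu}),\qquad
H(\xi,y)=\xi+\sqrt{y^2+\rho(\xi)^2},\qquad P(\xi,y)=-e^{-H(\xi,y)} .
\]
The kink of $|y|$ is rounded at a scale $\rho(\xi)$ that shrinks with the gradient. This will
force the linesearch to take short steps. Subscripts on $H$ and $P$ denote partial derivatives.

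\begin{lemma}\label{lem:P}
The function $H$ is convex, and the following hold.
\begin{enumerate}[(i)]
\item $\frac9{10}\le H_\xi\le1$, $\ 0\le H_{\xi\xi}\le\frac18$, $\ |H_y|\le1$ and
$|H_{\xi y}|\le1/\nu$.
\item $P_\xi>0$, $\ \frac12P_\xi\le-P_{\xi\xi}\le P_\xi$ and $|P_{\xi y}|\le CP_\xi$.
\item If $H(\xi,y)\ge0$, then $e^{-H(\xi,y)}|H_y(\xi,y)-H_y(\xi,y')|\le C|y-y'|^\nu$ for all $y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\rho$ is positive and convex, $H$ is convex. With $\sigma=1/(1+e^{\xi/\nu})$ we have
$\rho'=-\nu\sigma/10$, $\rho''=\sigma(1-\sigma)/10$ and
$\rho=-\frac{\nu^2}{10}\log(1-\sigma)\ge\nu^2\sigma/10$. Hence $|\rho'|\le\min\{1/10,\rho/\nu\}$,
$\rho''\le1/40$ and $(\rho')^2/\rho\le1/10$. Writing $b=\sqrt{y^2+\rho^2}$, we get (i) from
\[
H_\xi=1+\frac{\rho\rho'}b,\qquad H_{\xi\xi}=\frac{\rho\rho''}b+\frac{(\rho')^2y^2}{b^3},\qquad
H_y=\frac yb,\qquad H_{\xi y}=-\frac{y\rho\rho'}{b^3}.
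\]
Assertion (ii) follows from (i), because $P_\xi=e^{-H}H_\xi$,
$-P_{\xi\xi}/P_\xi=H_\xi-H_{\xi\xi}/H_\xi$ and $P_{\xi y}=e^{-H}(H_{\xi y}-H_\xi H_y)$. For (iii),
we have $0\le H_{yy}\le1/\rho$, so the difference of the two values of $H_y$ is at most
$\min\{2,|y-y'|/\rho\}\le2|y-y'|^\nu/\rho^\nu$. Moreover,
$e^{-H}\le\min\{1,e^{-\xi}\}\le C\rho(\xi)^\nu$.
\end{proof}

Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2$ for $0\le t\le\frac12$, and $t-\frac14$ for
$t\ge\frac12$. It is nondecreasing, and $\varphi(t)\ge t-\frac14$ for all $t$.

\begin{lemma}\label{lem:env}
Let $V$ be a nonempty compact convex subset of $\{v\in\RR^n:\|v\|\le2\}$, and let $\Phi$ be
continuously differentiable. For $k\in[0:J]$, let $q_k(v)=c_k+c_k'\exp(b_k^\top v)$ with
$c_k'>0$, and assume that
\begin{equation}\label{eq:curv}
\Phi(v)-4\|v\|^2-\tfrac12(b_k^\top v)^2\quad\text{is convex on }V .
\end{equation}
For $z=(x,y)\in\RR^n\times\RR$, define
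\begin{gather*}
q=\min\{1,q_0,\ldots,q_J\},\qquad \xi(v,x)=v^\top x-\Phi(v),\\
G(v;z)=q(v)+P(\xi(v,x),y),\qquad \psi(z)=\max_{v\in V}G(v;z).
\end{gather*}
\begin{enumerate}[(i)]
\item Suppose that the directional derivative of $G(\cdot;z)$ at $\bar v\in V$ along $v-\bar v$
is nonpositive for all $v\in V$. Then $\bar v$ is the unique maximizer, and
$\nabla\psi(z)=(P_\xi\bar v,P_y)$, with $P_\xi$ and $P_y$ evaluated at $(\xi(\bar v,x),y)$.
\item The function $f=\varphi\circ\psi$ is quasiconvex on $\RR^{n+1}$. Its gradient is
$\nu$-H\"older with a coefficient $C_\nu$ that depends only on $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The second derivative of $t\mapsto\log(c+e^t)$ is at most $1/4$ on its domain, for every
$c\in\RR$. By \eqref{eq:curv}, the function $4\log(q_k+c)-\Phi+4\|\cdot\|^2$ is therefore concave
on the convex set $\{v\in V:q_k(v)+c>0\}$. The same holds with the constant $1$ in place of $q_k$.
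Taking the minimum, it holds for $q$.

Put $\bar\xi=\xi(\bar v,x)$ and $p=P_\xi(\bar\xi,y)$, and consider
\[
\Psi(v)=4\log\big(q(v)-q(\bar v)+4p\big)+\xi(v,x).
\]
We have just seen that $\Psi+4\|\cdot\|^2$ is concave on its domain in $V$. The directional
derivatives of $\Psi$ at $\bar v$ are those of $G(\cdot;z)$ divided by $p$. Hence
$\Psi(v)\le\Psi(\bar v)-4\|v-\bar v\|^2$. With $\zeta=\exp(-(\xi(v,x)-\bar\xi)/4)$, this reads
\[
q(v)-q(\bar v)\le4p\big(\zeta e^{-\|v-\bar v\|^2}-1\big),
\]
and this inequality is trivially true outside the domain of $\Psi$. Integrating
$P_{\xi\xi}\le-P_\xi/2$ twice gives $P(\xi(v,x),y)-P(\bar\xi,y)\le2p(1-\zeta^2)$. Adding the two
inequalities, we obtain
\begin{equation}\label{eq:growth}
G(\bar v;z)-G(v;z)\ge2p\Big[(1-\zeta)^2+2\zeta\big(1-e^{-\|v-\bar v\|^2}\big)\Big]\qquad(v\in V).
\end{equation}
So $\bar v$ is the unique maximizer. The formula for $\nabla\psi$ is Danskin's theorem.

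(ii) Each $G(v;\cdot)$ is an increasing function of the convex function $H(\xi(v,x),y)$. Thus
$\psi$ and $f$ are quasiconvex.

Every maximizer satisfies the hypothesis of (i). So the maximizer $\bar v(z)$ is unique and, by
compactness, continuous in $z$. We show that $\bar v(z)$ and $\bar\xi(z)=\xi(\bar v(z),x)$ are
$C$-Lipschitz. Fix $z$, let $z'$ be close to $z$, and put
\[
\bar v=\bar v(z),\qquad \bar v'=\bar v(z'),\qquad
\Theta=\|\bar v'-\bar v\|+|\xi(\bar v',x)-\xi(\bar v,x)| .
\]
As $z'\to z$ we have $\Theta\to0$, so \eqref{eq:growth} gives
$G(\bar v;z)-G(\bar v';z)\ge p\Theta^2/64$ for $z'$ near $z$. On the other hand,
$G(\bar v';z')\ge G(\bar v;z')$, so the mean value theorem gives
\[
G(\bar v;z)-G(\bar v';z)\le\|z'-z\|\max_{\tilde z\in[z,z']}
\|\nabla_zG(\bar v';\tilde z)-\nabla_zG(\bar v;\tilde z)\|\le Cp\,\Theta\,\|z'-z\| .
\]
The last step uses $\nabla_zG=(P_\xi v,P_y)$, Lemma~\ref{lem:P}(ii), the estimate
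$|\xi(\bar v',\tilde x)-\xi(\bar v,\tilde x)|\le(1+\|z'-z\|)\Theta$, and the bound $P_\xi\le2p$
near $(\bar\xi,y)$. Hence $\Theta\le C\|z'-z\|$. Also
$|\bar\xi(z')-\bar\xi(z)|\le\Theta+2\|z'-z\|$. These bounds hold in a neighborhood of every $z$,
with the same constant, so both maps are globally $C$-Lipschitz.

Let $\bar H(z)=H(\bar\xi(z),y)$, which is also $C$-Lipschitz, and let $S=\{z:\psi(z)\ge0\}$. On
$S$ we have $e^{-\bar H}=q(\bar v)-\psi\le1$. Consequently $\|\nabla\psi\|\le3$ on $S$. By
Lemma~\ref{lem:P}(i), $\nabla_x\psi=e^{-\bar H}H_\xi\bar v$ is a product of bounded Lipschitz
functions on $S$. For the component $\partial_y\psi=e^{-\bar H}H_y$ and $z,z'\in S$,
Lemma~\ref{lem:P} gives
\begin{align*}
|\partial_y\psi(z)-\partial_y\psi(z')|
&\le e^{-\bar H(z)}|H_y(\bar\xi(z),y)-H_y(\bar\xi(z),y')|
+\tfrac1\nu|\bar\xi(z)-\bar\xi(z')|+|e^{-\bar H(z)}-e^{-\bar H(z')}|\\
&\le C\|z-z'\|^\nu+C\|z-z'\| .
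\end{align*}
Since $\nabla\psi$ is bounded on $S$, it is $\nu$-H\"older there with coefficient $C$. Finally,
$\max\{\psi,0\}$ is $3$-Lipschitz on $\RR^{n+1}$. So $\varphi'\circ\psi$ is bounded and
$6$-Lipschitz, and it vanishes outside $S$. It follows that
$\nabla f=(\varphi'\circ\psi)\nabla\psi$ is $\nu$-H\"older on $\RR^{n+1}$.
\end{proof}

\subsection{Lower bound}
Let $\Lambda$ be a large parameter. The symbols $O$, $o$ and $\asymp$ refer to
$\Lambda\to\infty$. Put
\begin{gather*}
\rho_0=\rho(\Lambda),\qquad y_0=\tfrac43\rho_0,\qquad \omega=e^{-H(\Lambda,y_0)},\qquad
p=P_\xi(\Lambda,y_0),\\
h=\frac{10\rho_0}{3\omega},\qquad s=hp,\qquad J=\Big\lceil\frac1{sp}\Big\rceil .
\end{gather*}
Since $\sqrt{y_0^2+\rho_0^2}=\frac53\rho_0$, we have $P_y(\Lambda,y_0)=\frac45\omega$, and so
$hP_y(\Lambda,y_0)=2y_0$. Moreover,
\begin{equation}\label{eq:sizes}
\omega=(1+o(1))e^{-\Lambda},\qquad (1-o(1))\omega\le p\le\omega,\qquad
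s\asymp\rho_0\asymp e^{-\Lambda/\nu},\qquad J\asymp e^{\Lambda(1+\nu)/\nu}.
\end{equation}
The next lemma produces a gradient trajectory of length about $e^\Lambda$ whose direction keeps
turning into new coordinates. Its endpoints are then only about $e^{\Lambda/2}$ apart, up to
powers of $\Lambda$.

\begin{lemma}\label{lem:path}
For all large $\Lambda$ there are data as in Lemma~\ref{lem:env}, unit vectors $v^k\in V$ and
points $z^k=(x^k,(-1)^ky_0)$, $k\in[0:J]$, with the following properties.
\begin{enumerate}[(i)]
\item $v^k$ maximizes $G(\cdot;z^k)$, $\ \xi(v^k,x^k)=\Lambda$ and $\psi(z^k)=1-ksp-\omega$.
\item $\nabla\psi(z^k)=(pv^k,(-1)^k\frac45\omega)$, and $z^{k+1}=z^k-h\nabla\psi(z^k)$ for $k<J$.
\item $z^J$ is a global minimizer of $f$, and $\|z^0-z^J\|\le\Lambda^6e^{\Lambda/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the trajectory.} Let $W=\lceil\Lambda^{10}/s\rceil$. For $i,k\in\ZZ$ put
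\[
v_i^k=\frac{\max\{W-|i-k|,0\}}Z,\qquad Z^2=\frac{2W^3+W}3 .
\]
Then $\|v^k\|=1$ and $\sum_iv_i^k=\Sigma:=W^2/Z$, where $\Sigma^2\le\frac32W$. The correlation
$\chi(t)=\sum_iv_i^0v_i^t$ is even, takes values in $[0,1]$, and vanishes for $|t|\ge2W$. It
satisfies
\begin{equation}\label{eq:chi}
1-\chi(t)=\tfrac12\|v^0-v^t\|^2\le\tfrac12t^2\|v^0-v^1\|^2=\frac{t^2W}{Z^2}\le\frac{3t^2}{2W^2}.
\end{equation}
We keep only the coordinates $i\in[-W:J+W]$, which contain the supports of $v^0,\ldots,v^J$. Thus
$n=J+2W+1$ and $\log n=O(\Lambda)$. Define
\[
x^k=-s\sum_{j\in\ZZ,\ j<k}v^j,\qquad
V=\Big\{v\in\RR^n:\ 0\le v_i\le\frac\Sigma W,\ \sum_iv_i=\Sigma\Big\}.
\]
Then $v^k\in V$ for $k\in[0:J]$, and $\|v\|^2\le\Sigma^2/W\le\frac32$ on $V$. Also
$\|x^k\|_\infty\le s\Sigma$, and $(v^k)^\top x^k=-s\sum_{t\ge1}\chi(t)$ does not depend on
$k\in[0:J]$.

\emph{Step 2: the function $\Phi$.} We use a power slightly larger than one, the standard way to
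get strong convexity for the $\ell_1$-norm \cite{NY}. With $\alpha=1/\log n$ and $\pi=v/\Sigma$,
let
\[
\Phi(v)=\Phi_0+\frac{\Lambda^5}{\alpha(1+\alpha)}\sum_i|\pi_i|^{1+\alpha}.
\]
The value $\Phi(v^k)$ does not depend on $k$, so we can choose the constant $\Phi_0$ such that
$\xi(v^k,x^k)=\Lambda$ for all $k\in[0:J]$. At a point of $V$ with positive coordinates, the second
derivative of $\Phi$ along $d$ is $\Lambda^5\Sigma^{-2}\sum_i\pi_i^{\alpha-1}d_i^2$. We have
$\pi_i^{\alpha-1}\ge W^{1-\alpha}\ge W/e$. By the Cauchy--Schwarz inequality and
$\sum_i\pi_i^{1-\alpha}\le n^\alpha=e$, we also have $\sum_i\pi_i^{\alpha-1}d_i^2\ge\|d\|_1^2/e$.
Averaging the two estimates gives
\begin{equation}\label{eq:hess}
d^\top\nabla^2\Phi(v)\,d\ge\frac{\Lambda^5}{10}\Big(\|d\|^2+\frac{\|d\|_1^2}{\Sigma^2}\Big).
\end{equation}

We also need an upper bound on the Bregman distances. For $j,k\in[0:J]$, put $t=k-j$,
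$\tau=t/W$, $\pi^k=v^k/\Sigma$ and $E_{jk}=\nabla\Phi(v^k)^\top(v^k-v^j)$. Since
$\Phi(v^j)=\Phi(v^k)$, convexity gives $E_{jk}\ge0$. Therefore
\[
E_{jk}\le E_{jk}+E_{kj}
=\frac{\Lambda^5}\alpha\sum_i\big((\pi_i^k)^\alpha-(\pi_i^j)^\alpha\big)(\pi_i^k-\pi_i^j).
\]
The last sum is at most $\|\pi^k-\pi^j\|_1\le2$. For a second bound, note that
$|\pi_i^k-\pi_i^j|\le|t|/W^2$, and that $(a^\alpha-b^\alpha)(a-b)\le(a-b)^2/a$ for $0\le b<a\le1$.
So the sum is also at most
\[
\frac{t^2}{W^4}\cdot2\sum_{|i|<W}\frac{W^2}{W-|i|}\le4(1+\log W)\tau^2 .
\]
Hence $E_{jk}\le C\Lambda^7\min\{1,\tau^2\}$. Set $\theta=\Lambda^2/(sW)\le\Lambda^{-8}$. For large
$\Lambda$,
\begin{equation}\label{eq:breg}
\theta E_{jk}\le\min\{1,\tau^2\}.
\end{equation}

\emph{Step 3: the functions $q_k$.} Put $a_k=x^k-\nabla\Phi(v^k)$ and
\[
q_k(v)=1-ksp+\frac p\theta\Big(e^{-\theta a_k^\top(v-v^k)}-1\Big),
\]
so that $b_k=-\theta a_k$. For large $\Lambda$ we have
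$\Sigma\|a_k\|_\infty\le s\Sigma^2+\Lambda^5/\alpha\le2sW$. Hence
$(b_k^\top d)^2\le4\Lambda^4\|d\|_1^2/\Sigma^2$. Together with \eqref{eq:hess}, this gives
\eqref{eq:curv} on the points of $V$ with positive coordinates. These are dense in $V$, so
\eqref{eq:curv} holds on $V$.

We claim that $q(v^j)=q_j(v^j)=1-jsp$ for all $j\in[0:J]$. Since $(v^k)^\top x^k=(v^j)^\top x^j$,
we have $-a_k^\top(v^j-v^k)=A_t-E_{jk}$, where
\[
A_t=(v^j)^\top(x^j-x^k)=
\begin{cases}s\sum_{l=0}^{t-1}\chi(l)&(t>0),\\[2pt]-s\sum_{l=1}^{|t|}\chi(l)&(t<0).\end{cases}
\]
Put $\zeta=\theta st=\Lambda^2\tau$. The required inequality $q_k(v^j)\ge q_j(v^j)$ is equivalent to
\begin{equation}\label{eq:interp}
e^{\theta(A_t-E_{jk})}\ge1+\zeta .
\end{equation}
We verify it for $t\ne0$ and large $\Lambda$, using \eqref{eq:breg} in each case.
\begin{itemize}
\item Let $t<0$. We may assume $\zeta>-1$. Since $A_t\ge st$, we have
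$\theta(A_t-E_{jk})\ge\zeta-\tau^2\ge\zeta-\zeta^2/2\ge\log(1+\zeta)$.
\item Let $0<\tau\le\frac12$. By \eqref{eq:chi}, $A_t\ge st(1-\tau^2/2)$. Since
$\zeta\le\Lambda^2/2$, we have $(1+\zeta)(2+\zeta)\le\Lambda^4$. Therefore
\[
\theta(A_t-E_{jk})\ge\zeta-\tau^2\Big(1+\frac\zeta2\Big)\ge\zeta-\frac{\zeta^2}{2(1+\zeta)}
\ge\log(1+\zeta).
\]
\item Let $\tau>\frac12$. Then $A_t\ge A_{\lfloor W/2\rfloor}\ge sW/3$. Since $\log J=O(\Lambda)$,
we get $\theta(A_t-E_{jk})\ge\Lambda^2/3-1\ge\log(1+\Lambda^2J)\ge\log(1+\zeta)$.
\end{itemize}
This proves the claim.

\emph{Step 4: conclusion.} The smooth function $v\mapsto q_k(v)+P(\xi(v,x^k),(-1)^ky_0)$ majorizes
$G(\cdot;z^k)$ and, by Step 3, agrees with it at $v^k$. Its gradient there is $-pa_k+pa_k=0$. So
Lemma~\ref{lem:env}(i) applies with $\bar v=v^k$. This gives (i), and also (ii), because $hp=s$
and $\frac45h\omega=2y_0$. Since $\psi(z^J)<0$, we have $f(z^J)=0=\min f$. Finally,
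\[
\|z^0-z^J\|^2\le s^2J\sum_{t\in\ZZ}\chi(t)+4y_0^2\le4(sJ)(sW)+4y_0^2=O(\Lambda^{10}e^\Lambda).
\qedhere
\]
\end{proof}

It remains to rescale this function and to check that the linesearch selects exactly the step $h$.

\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1]$ and $\ell_{-1}\ge2$. There are positive constants $M$, $c$ and $\varepsilon_0$,
depending only on $\nu$ and $\ell_{-1}$, with the following property. For every
$\varepsilon\in(0,\varepsilon_0]$ there are a quasiconvex function $\hat f$ on a Euclidean space,
whose gradient is $\nu$-H\"older with coefficient $M$, and an initial point within distance $1$
of a global minimizer of $\hat f$, such that for any $m\ge1$, Algorithm~\ref{alg} applied to
$F_1=\cdots=F_m=\hat f$ fails the stopping test at every iteration
\[
k\le c\,\frac{\varepsilon^{-\frac{1+\nu}{\nu(2+\nu)}}}{\log^8(1/\varepsilon)} .
\]
These problems satisfy Assumption~\ref{asm} with $r=1$ and $u_0(x^0)\le M$.
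\end{theorem}
\begin{proof}
Define $\Lambda$ by $5\varepsilon=e^{-(2+\nu)\Lambda}\Lambda^{-12\nu}$, and take $f$ and $z^k$ from
Lemma~\ref{lem:path}. Put $L=\Lambda^6e^{\Lambda/2}$. Let $\ell^*$ be the smallest number of the
form $2^j\ell_{-1}$, $j\ge0$, that is at least $L^{1-\nu}/h$, and let $\mu=L^{1-\nu}/(h\ell^*)$.
Then $\mu\le1$. Since $h=O(1)$, we also have
$\mu\ge\min\{\frac12,1/(h\ell_{-1})\}\ge\mu_0$ for some $\mu_0>0$ depending only on $\nu$ and
$\ell_{-1}$. Define
\[
\hat f(z)=\frac{f(Lz)}{\mu L^{1+\nu}},
\]
and start from $z^0/L$. The H\"older coefficient is at most $M:=C_\nu/\mu_0$, and the minimizer
$z^J/L$ is within distance $1$ of $z^0/L$. This proves the last assertion of the theorem.

For this problem, $d_\ell=-\nabla\hat f/\ell$ and $\ell w_\ell=\|\nabla\hat f\|^2/2$. In the
variable of $f$, a trial with parameter $\ell$ is a gradient step of size $th$, where
$t=\ell^*/\ell$. At the point $z^k$, condition \eqref{eq:P} becomes
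\begin{equation}\label{eq:test}
f\big(z^k-th\nabla f(z^k)\big)-f(z^k)\le-\frac{th}2\big(\|\nabla f(z^k)\|^2-\varepsilon'\big),
\qquad\varepsilon'=\mu^2L^{2\nu}\varepsilon\le\frac{e^{-2\Lambda}}5\le\frac{\omega^2}4 ,
\end{equation}
and the stopping test becomes $\|\nabla f(z^k)\|^2\le2\varepsilon'$.

Let $k\le J/3$, with $\Lambda$ large. Then $\psi\ge\frac12$ at $z^k$ and $z^{k+1}$, so
$f=\psi-\frac14$ and $\nabla f=\nabla\psi$ at both points. In particular,
$\|\nabla f(z^k)\|^2=(1.64+o(1))\omega^2$, and the stopping test fails at $z^k$. The right side of
\eqref{eq:test} lies between $-(0.82+o(1))th\omega^2$ and $-(0.695+o(1))th\omega^2$.

\emph{The trial $t=1$ is accepted.} The left side of \eqref{eq:test} equals
$-sp=-(1+o(1))h\omega^2$.

\emph{Every trial with $2\le t\le\ell^*$ is rejected.} The trial point is
$(x^k-tsv^k,\ \pm(2t-1)y_0)$. We use $f\ge\psi-\frac14$ and $\psi\ge G(v^k;\cdot)$, both of which
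are equalities at $z^k$. They show that the left side of \eqref{eq:test} is at least
$\omega(1-e^{-\delta})$, where
\[
\delta=H\big(\Lambda-ts,(2t-1)y_0\big)-H(\Lambda,y_0)\ge-ts+(2t-1)y_0-\tfrac53\rho_0
\ge-\tfrac23t\rho_0-3\rho_0\ge-\tfrac{13}6t\rho_0 .
\]
Here we used $H(\xi,y)\ge\xi+|y|$ and $s\le\frac{10}3\rho_0$. Moreover,
$t\rho_0\le\ell^*\rho_0=O(L\omega)=o(1)$. So, uniformly in $t$ and $k$, the left side of
\eqref{eq:test} is at least
\[
-(1+o(1))\tfrac{13}6t\rho_0\omega=-(0.65+o(1))th\omega^2,
\]
and \eqref{eq:test} fails.

At $k=0$ the algorithm tries $\ell_{-1}/2,\ell_{-1},\ldots,\ell^*$. If $\ell_{k-1}=\ell^*$, it tries
$\ell^*/2$ and then $\ell^*$. By induction, $\ell_k=\ell^*$ and the $k$th iterate is $z^k/L$ for
all $k\le J/3$. Finally, \eqref{eq:sizes} gives
\[
J\asymp e^{\Lambda(1+\nu)/\nu}
=(5\varepsilon)^{-\frac{1+\nu}{\nu(2+\nu)}}\Lambda^{-\frac{12(1+\nu)}{2+\nu}} .
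\]
Since $\frac{12(1+\nu)}{2+\nu}\le8$ and $1\le\Lambda\le\log(1/\varepsilon)$, the theorem follows.
\end{proof}

\subsection{Comparison with related results}
Table~\ref{table} places the two theorems between the bounds of \cite{MIY}. The measure
$\ell w_\ell$ scales like a squared gradient norm, so the last column uses
$\eta=\sqrt\varepsilon$. The symbol $\widetilde\Theta$ hides powers of $\log(1/\varepsilon)$.

\begin{table}[htbp]
\centering
\caption{Dimension-free iteration complexity of Algorithm~\ref{alg}.}\label{table}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||l|l|l|}\hline
Objectives & Reference & Complexity & Case $\nu=1$\\\hline\hline
convex & \cite[Theorem 3.2]{MIY} & $O(\varepsilon^{-\frac1{2\nu}})$ & $O(\eta^{-1})$\\
quasiconvex, $m$ fixed & Theorems~\ref{thm:upper} and \ref{thm:lower} &
$\widetilde\Theta(\varepsilon^{-\frac{1+\nu}{\nu(2+\nu)}})$ & $\widetilde\Theta(\eta^{-4/3})$\\
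quasiconvex, uniformly in $m$ & Theorem~\ref{thm:upper} &
$O(\varepsilon^{-\frac{2+\nu}{4\nu}})$ & $O(\eta^{-3/2})$\\
non-convex & \cite[Theorem 3.1]{MIY} & $O(\varepsilon^{-\frac{1+\nu}{2\nu}})$ & $O(\eta^{-2})$\\\hline
\end{tabular}
\end{table}

\begin{itemize}
\item The lower bound does not depend on the choice of stationarity measure. In the hard
instance, $\ell w_\ell$, $w_1$, $\|d_1\|^2$ and $\ell^2\|d_\ell\|^2$ agree up to a factor of $2$.
It therefore also covers the weaker criteria of \cite{TFY23,PG,AAS}.

\item Slow progress is not caused by spurious stationary points. Since $0\notin V$, the gradient
of $\psi$ never vanishes, so every stationary point of $\hat f$ is a global minimizer.

\item The exponent $4/3$ is also sharp for gradient descent with the textbook step size. If
$m=1$, $X=\RR^n$, $\nabla f_1$ is $1$-Lipschitz and $\ell_{-1}=2$, then Algorithm~\ref{alg} is
gradient descent with unit step, and Theorem~\ref{thm:upper} applies. For the lower bound, take
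$\nu=1$, $y_0=0$ and $h=1/C_1$, where $C_1$ is the constant of Lemma~\ref{lem:env}(ii). The proof
of Lemma~\ref{lem:path} is unchanged, except that the last component of $\nabla\psi(z^k)$ is now
zero. Unit steps on $f(Lz)/(C_1L^2)$ then follow the points $z^k/L$ for $k\le J/3$. Here
$J\asymp e^{2\Lambda}$, and the gradient norm is of order $\Lambda^{-6}e^{-3\Lambda/2}$.

\item Theorem~\ref{thm:lower} concerns Algorithm~\ref{alg}, not all first-order methods. For
example, let $m=1$ and $X=\RR^n$, and let a minimizer lie within a known distance. Then $k$
normalized gradient steps reduce the optimality gap to $O(k^{-(1+\nu)/2})$ \cite{Nes84,Nes04}.
Restarting Algorithm~\ref{alg} from the best of these points, and applying
\cite[Theorem 3.1]{MIY}, gives the smaller exponent $\frac{1+\nu}{\nu(3+\nu)}$.
\end{itemize}

\section{Conclusion}\label{sec:conc}
Convexity of the sublevel sets accounts for a definite part of the convex speed-up of the
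multiobjective PGM. For any fixed number of objectives, the worst-case exponent is the harmonic
mean of the convex and non-convex exponents.

Three points are not settled here. The upper and lower bounds differ by a power of
$\log(1/\varepsilon)$. When $m$ may grow with $1/\varepsilon$, we have only located the exponent
between the harmonic and the arithmetic mean, and we do not know whether many quasiconvex
objectives are strictly harder than one. Finally, our upper bound uses quasiconvexity outside the
feasible set and does not cover general convex terms $g_i$.

\end{document}
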